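# Ordering cones for which isolated minimizers can be convexified

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem $\min_C f(x)$, $g(x)\in -K$, with $C^{1,1}$ data and a closed convex pointed cone $C\subset\mathbb R^m$ with nonempty interior. Its minimizers are unchanged by a *rescaling*, that is, a local $C^{1,1}$ diffeomorphism of the objective space preserving the order in both directions. We ask for which $C$ every unconstrained isolated minimizer $x^0$ of order two with $\operatorname{im}f'(x^0)\cap C=\{0\}$ becomes, after a rescaling, one for the wider cone $C+\operatorname{im}f'(x^0)$. These are exactly the symmetric cones and the epigraphs of matrix-fractional functions over symmetric cones. The same class arises for constrained problems, when weighted sums are to reach all points satisfying the second-order sufficient conditions with a single objective multiplier interior to the polar cone. If the rescaling must be defined along a whole compact smooth frontier, as in Li's convexification scheme, only the simplicial cones remain.

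**Key words:** Vector optimization, $C^{1,1}$ optimization, Isolated minimizers, Convexification, Symmetric cones.

**Math. Subject Classification:** 90C29, 90C46, 17C20, 52A20.

## 1 Introduction

This paper concerns the vector optimization problem

$$\min\nolimits_C f(x),\quad g(x)\in -K, \tag{1}$$

with $C^{1,1}$ functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. The cones $C$ and $K$ are closed and convex with nonempty interiors, and $C$ is pointed. Ginchev, Guerraggio, Rocca [5] give sufficient conditions for an isolated minimizer of order two of (1). To reverse them they assume that $x^0$ is such a minimizer of the auxiliary problem

$$\min\nolimits_{\hat C} f(x),\quad g(x)\in -K,\qquad \hat C=C+\operatorname{im}f'(x^0). \tag{2}$$

The minimizers of (1) survive every order-preserving change of coordinates in the objective space, while those of (2) need not. So one may ask whether the gap between the two problems is only a matter of coordinates. When $\hat C$ is a half-space, (2) is the minimization of a weighted sum, and the question is whether the efficient frontier can be made convex at $f(x^0)$.

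For $C=\mathbb R^m_+$, Li [9] convexifies the frontier by raising the objectives to a high power, and Goh, Yang [6] estimate that power. Neussel, Stein [11, 12] describe, for the same cone, the transformations that preserve efficiency and supportedness. Other cones leave less room. An order automorphism of the whole space is affine unless $C$ splits off a half-line [1, 2, 8]. Local ones may still be nonlinear, as those described by Mori, Šemrl [10] for Hermitian matrices.

We determine all cones for which the gap can always be closed by $C^{1,1}$ changes of coordinates, at unconstrained minimizers with $\operatorname{im}f'(x^0)\cap C=\{0\}$. The examples above suggest that the answer is the class of symmetric cones. The true class is larger, and it is not closed under polarity.

Section 2 fixes the notation. Section 3 attaches to $C$ a subspace $N$ along which no change of coordinates can bend. Section 4 describes in terms of $N$ what can be achieved for an arbitrary cone. Section 5 contains the classification (Theorem 4), including its form for constrained problems. Section 6 shows that Li's convexification of whole frontiers extends to no non-simplicial cone.

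## 2 Preliminaries

We write $M'$ for the positive polar of a cone $M$ and $d(y,M)$ for the distance from $y$ to $M$. A feasible point $x^0$ is an *i-minimizer of order two* with respect to a convex cone $D$ if, for some $\alpha>0$,

$$d(f(x)-f(x^0),-D)\ge\alpha\|x-x^0\|^2$$

for all feasible $x$ near $x^0$. A *weighted sum* is a function $\langle\xi,f\rangle$ with $\xi\in C'\setminus\{0\}$. Its i-minimizers are those for the half-space $D=\{y\mid\langle\xi,y\rangle\ge0\}$.

As in [5], we put $K[g(x^0)]=\{\eta\in K'\mid\langle\eta,g(x^0)\rangle=0\}'$ and

$$\Delta(x^0)=\{(\xi,\eta)\in C'\times K'\mid(\xi,\eta)\ne0,\ \langle\eta,g(x^0)\rangle=0,\ \langle\xi,f'(x^0)\rangle+\langle\eta,g'(x^0)\rangle=0\}.$$

For $\Phi=(f,g)$, the Dini derivative $\Phi''_u(x^0)$ is the set of cluster points of

$$\frac2{t^2}\big(\Phi(x^0+tu)-\Phi(x^0)-t\Phi'(x^0)u\big),\qquad t\to0^+. \tag{3}$$

By [5, Lemma 1], the quotients (3) taken along $t_k\to0^+$ and $u^k\to u$ are bounded, and their cluster points belong to $\Phi''_u(x^0)$. The sufficient conditions of [5, Theorem 5] require the following.

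$\mathbb S$: if $u\ne0$, $f'(x^0)u\in-C$, $g'(x^0)u\in-K[g(x^0)]$ and $(y,z)\in\Phi''_u(x^0)$, then $\langle\xi,y\rangle+\langle\eta,z\rangle>0$ for some $(\xi,\eta)\in\Delta(x^0)$.

In unconstrained problems $g$, $z$ and $\eta$ are omitted. It is asked in [5] whether (2) can simply be replaced by (1) in the reversal theorem. An example of a familiar kind shows that it cannot.

**Example 1** Let $C=\mathbb R_+$, $K=\mathbb R^2_+$, $f(x)=x_2+x_1^2$ and $g(x)=(-x_2-x_1^2,-x_2^3)$. The feasible set is $\{x_2\ge0\}$, and $0$ is an i-minimizer of order two. Every direction with $g'(0)u\in-K$ spans a feasible ray, so the constraint qualification of [5] holds. For $u=(1,0)$ we have $(y,z)=(2,(-2,0))$, and every multiplier has $\xi=\eta_1$. Hence $\mathbb S$ fails.

A *rescaling* is a $C^{1,1}$ map $h$ from an open subset of $\mathbb R^m$ to $\mathbb R^m$ such that $h'(y)C=C$ for all $y$. Equivalently, $h$ is locally a $C^{1,1}$ diffeomorphism that preserves the order in both directions. Since $h$ is also locally bi-Lipschitz, replacing $f$ by $h\circ f$ preserves the i-minimizers of (1).

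In local questions we assume $f(x^0)=0$ and take $h$ *normalized*, meaning $h(0)=0$ and $h'(0)=I$. This is achieved by translations and a linear automorphism of $C$, so it loses no generality. A normalized rescaling does not change $\hat C$.

We use the following facts about a Euclidean Jordan algebra $J$ [4, Chapters III, IV]. Each $a\in J$ has a spectral decomposition $a=\sum\lambda_iq_i$ with orthogonal primitive idempotents $q_i$. The primitive idempotents form a compact set. The set $\Omega=\exp J$ is the interior of the cone of squares, is self-dual, and is invariant under the exponentials of the multiplication operators. Cones linearly isomorphic to $\operatorname{cl}\Omega$ are called *symmetric*.

Let $c$ be the unit of $J$ and let $W$ be a Euclidean space. Let $\phi$ be a linear map from $J$ to the symmetric operators on $W$ with $\phi(a^2)=\phi(a)^2$ and $\phi(c)=I$. We call a cone *fractional* if it is linearly isomorphic to

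$$\operatorname{cl}\{(a,w,s)\in J\times W\times\mathbb R\mid a\in\Omega,\ s>\langle\phi(a)^{-1}w,w\rangle\}. \tag{4}$$

This is one step of the construction of homogeneous cones in [13, 14]. A typical case is the closed epigraph of $\operatorname{tr}(Y^TX^{-1}Y)$, with $X$ positive definite and $Y$ rectangular.

## 3 The rigid subspace

Let $\mathcal G$ be the Lie algebra of the group of linear automorphisms of $C$. Let $\mathcal B$ be the space of symmetric bilinear maps $B:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ with $B(u,\cdot)\in\mathcal G$ for every $u$. The *rigid subspace* of $C$ is

$$N=\{v\mid B(v,\cdot)=0\text{ for all }B\in\mathcal B\}.$$

**Lemma 1** *Every rescaling satisfies $h'(y)^{-1}h''(y)\in\mathcal B$ almost everywhere. If $h$ is normalized, the following hold near $0$.*

*(a) $h(y+v)=h(y)+v$ for $v\in N$, and $\|h(y)-y\|=O(d(y,N)^2)$.*

*(b) If $v\in C$, then $\langle\xi,h(tv)\rangle=O(t^3)$, uniformly over the unit vectors $\xi\in C'$ with $\langle\xi,v\rangle=0$.*

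**Proof.** At a point of differentiability of $h'$, the map $h''(y)$ is symmetric. Moreover $h'(y)^{-1}h''(y)(u,\cdot)$ is the derivative at $t=0$ of the curve of automorphisms $h'(y)^{-1}h'(y+tu)$. This proves the first claim.

For $v\in N$, the locally Lipschitz map $y\mapsto h'(y)v$ therefore has zero derivative almost everywhere, so it equals $v$ near $0$. This gives the identity in (a). The estimate follows by subtracting from $y$ its projection on $N$.

In (b), every $A\in\mathcal G$ satisfies $\langle\xi,Av\rangle=0$, because $s\mapsto\langle\xi,\exp(sA)v\rangle$ has a minimum at $0$. Now $h'(tv)=\exp A_t$ with $A_t\in\mathcal G$ and $A_t=O(t)$. Hence $\langle\xi,h'(tv)v\rangle=O(t^2)$, and we integrate. $\square$

The space $\mathcal B$ is known from the theory of tube domains [7]. The algebra used in the next two proofs, with its Jordan subalgebra and Peirce decomposition, belongs to the theory of Koecher, Vinberg and Dorfmeister [3, 14]. We derive what is needed for an arbitrary cone.

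**Proposition 1** *There is $B\in\mathcal B$ such that $B(y,y)\in C\setminus\{0\}$ for all $y\notin N$. If $N\ne\{0\}$, then $N\cap C\ne\{0\}$.*

**Proof.** $1^0$. *An algebra on $\mathbb R^m$.* The function $F(y)=\log\int_{C'}\exp(-\langle\xi,y\rangle)\,d\xi$ is smooth on $\operatorname{int}C$. It satisfies $F''>0$ and $-F'\in\operatorname{int}C'$, and $F(Ty)=F(y)-\log|\det T|$ for every automorphism $T$ of $C$ [4, Section I.3].

Fix $e\in\operatorname{int}C$. Define an inner product and a commutative product by

$$(u|v)=F''(e)(u,v),\qquad (uv|w)=-\tfrac12F'''(e)(u,v,w).$$

Adjoints and orthogonality in this algebra refer to $(\cdot|\cdot)$. The operators $L_u:v\mapsto uv$ are self-adjoint.

For $A\in\mathcal G$ we have $F'(y)Ay=-\operatorname{tr}A$. Differentiate this identity once and twice at $e$. The case $A=I$ gives $F'(e)=-(e|\cdot)$ and $L_e=I$. The general case then gives

$$A+A^*=2L_{Ae},\qquad A^*e=Ae,\qquad\operatorname{tr}A=(e|Ae). \tag{5}$$

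Let $B\in\mathcal B$ and $b=B(e,e)$. By (5) with $A=B(u,\cdot)$, we have $(e|B(u,v))=(B(u,e)|v)$. Thus $B(e,\cdot)$ is self-adjoint, and so equals $L_b$. Using (5) again,

$$(B(u,v)|w)+(B(u,w)|v)=2((bu)v|w).$$

Adding two cyclic versions of this identity and subtracting the third, we obtain

$$B(u,v)=(bu)v+(bv)u-b(uv). \tag{6}$$

So $B$ is determined by $b$. We write $B=B_b$ and $J=\{B(e,e)\mid B\in\mathcal B\}$. By (5), $\operatorname{tr}B_b(u,\cdot)=(b|u)$.

For $A\in\mathcal G$ and $b\in J$ we have $A^*b\in J$ and

$$B_b(Au,v)+B_b(u,Av)-AB_b(u,v)=B_{A^*b}(u,v). \tag{7}$$

Indeed, the left side is symmetric in $u,v$. As an operator in $v$ it is $B_b(Au,\cdot)+[B_b(u,\cdot),A]$, which lies in $\mathcal G$ and has trace $(A^*b|u)$.

$2^0$. *The subspace $J$ is a Euclidean Jordan algebra, possibly zero.* For $a\in J$ we have $L_a\in\mathcal G$, so $J$ is a subalgebra by (7).

For $a,b\in J$, the operator $A=[L_a,L_b]\in\mathcal G$ annihilates $e$. Hence $\exp(tA)$ preserves $F'''(e)$, and for $z\in J$

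$$0=(Az|z^2)=(z(z^2a)-z^2(za)\,|\,b).$$

This is the Jordan identity. The orthogonal projection $c$ of $e$ on $J$ is the unit of $J$, since $(ca|b)=(e|ab)=(a|b)$.

$3^0$. *Decomposition.* Let $V_\lambda$ be the eigenspaces of $L_c$, so that $J\subset V_1$. Formula (7) with $A=L_c$ gives

$$B_b(V_\lambda,V_\mu)\subset V_{\lambda+\mu-1}\qquad(b\in J). \tag{8}$$

From now on let $B=B_c$ and $A_u=B(u,\cdot)$. For $u\in V_\lambda$, formulas (5) and (6) give $A_ue=A_uc=\lambda u$ and

$$A_u^*c=\lambda(2\lambda-1)u. \tag{9}$$

This vector lies in $J$. Therefore $\mathbb R^m=J\oplus W\oplus V_0$, where $J=V_1$ and $W=V_{1/2}$.

We claim that $V_0=N$. If $u\in N$, then $cu=B(u,e)=0$. Conversely, let $u\in V_0$, $b\in J$ and $A=B_b(u,\cdot)$. By (8), $A$ maps $J$ into $V_0$ and annihilates $J^\perp$. Hence $A^2=0$ and $Ae=A^*e\in V_0\cap J=\{0\}$. By (5), $A$ is skew, so $A=0$.

In particular $c_0=e-c$ lies in $N$. If $c_0=0$, then $L_c=I$ and $W=N=\{0\}$.

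For $a\in J$, the operator $L_a=B_a(c,\cdot)$ preserves $J$ and $W$ and vanishes on $N$. So it commutes with $L_c$, and (6) gives $A_a=L_a$.

$4^0$. *Positivity.* Since $L_{c_0}=I-L_c\in\mathcal G$, we have for $a\in J$ and $t\in\mathbb R$

$$\exp(L_a+tL_{c_0})\,e=\exp a+(\exp t)\,c_0\in\operatorname{int}C. \tag{10}$$

Passing to limits shows that $c_0$ and all squares of $J$ lie in $C$. This proves the second assertion of the proposition.

For $w\in W$, formulas (7) and (9) show that $A_w$ is a derivation of $B$. Applied to $B(a,a)=a^2$, this gives $a^2w=2a(aw)$. Hence $\phi(a)=2L_a|_W$ satisfies $\phi(a^2)=\phi(a)^2$ and $\phi(c)=I$.

The map $T_w=\exp(2A_w)$ preserves both $C$ and $B$. It has determinant $1$, fixes $N$ pointwise, and

$$T_wa=a+\phi(a)w+B(w,\phi(a)w)\qquad(a\in J), \tag{11}$$

where the last term lies in $N$.

Since $\phi(a)$ is invertible for invertible $a$, the points $y=T_wa+v$ with $v\in N$ are dense in $\mathbb R^m$. For them $B(y,y)=T_w(a^2)\in C$, so $B(y,y)\in C$ for all $y$. Finally, $(e|B(y,y))=(cy|y)>0$ for $y\notin N$. $\square$

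**Proposition 2** *We have $\dim N\le1$ if and only if $C$ is symmetric or fractional.*

**Proof.** Let $\dim N\le1$, and let $O\subset\operatorname{int}C$ be the set of images of the points (10) under the maps $T_w$.

If $N=\{0\}$, then $J=\mathbb R^m$ and $O=\Omega$; in this case we take $t=0$. If $N=\mathbb Rc_0\ne\{0\}$, then $B(w,w')=\langle w,w'\rangle c_0$ on $W$, with the inner product $\langle w,w'\rangle=(w|w')/(2(c_0|c_0))$. By (11), $O$ is then the open set in (4). In both cases it suffices to show that $O$ is closed in the connected set $\operatorname{int}C$.

Let $y_k\in O$, with parameters $a_k,t_k,w_k$, converge to $y\in\operatorname{int}C$. By (11), the eigenvalues $\lambda_{ki}$ of $a_k$ and the numbers $t_k$ are bounded above. With $a_k=\sum_i\lambda_{ki}q_{ki}$, formula (5) gives

$$F(e)-F(y_k)=\sum_i\lambda_{ki}(q_{ki}|q_{ki})+t_k(c_0|c_0).$$

The left side is bounded, and the numbers $(q_{ki}|q_{ki})$ lie between positive constants. So $a_k$ and $t_k$ are bounded. By (11), so is $w_k$, and hence $y\in O$.

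Conversely, for a symmetric cone the Jordan product belongs to $\mathcal B$, so $N=\{0\}$. For the cone (4), define a symmetric bilinear map by

$$B(y,y)=(a^2,\phi(a)w,\|w\|^2),\qquad y=(a,w,s). \tag{12}$$

We have $B((0,0,s),\cdot)=0$. The operators $B((a,0,0),\cdot)$ and $2B((0,w,0),\cdot)$ generate the groups that send $(a',w',s')$ to

$$\big(\exp(tL_a)a',\ \exp(t\phi(a)/2)w',\ s'\big)$$

and to

$$\big(a',\ w'+t\phi(a')w,\ s'+2t\langle w,w'\rangle+t^2\langle\phi(a')w,w\rangle\big),$$

respectively. Both preserve the condition $a'\in\Omega$ and the quantity $s'-\langle\phi(a')^{-1}w',w'\rangle$. For the first group this follows from $\phi(\exp(tL_a)a')=\exp(t\phi(a)/2)\,\phi(a')\exp(t\phi(a)/2)$. Thus $B\in\mathcal B$, and $N$ is contained in the $s$-axis. $\square$

## 4 Second-order conditions

Fix $B$ as in Proposition 1, and let $h_\rho$ be the time-$\rho$ map of the equation $\dot y=B(y,y)$. It is analytic near $0$. Its Jacobian solves a linear equation with coefficients $2B(y(t),\cdot)\in\mathcal G$. So $h_\rho$ is a normalized rescaling, and

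$$h_\rho(y)=y+\rho B(y,y)+O(\|y\|^3). \tag{13}$$

For each $\xi\in\operatorname{int}C'$, Proposition 1 gives a $\delta>0$ with

$$\langle\xi,B(y,y)\rangle\ge\delta\,d(y,N)^2. \tag{14}$$

Up to second order, rescalings thus have exactly the strength of a quadratic penalty for leaving $N$.

**Theorem 1 (Weighted sums)** *Let $x^0$ be feasible and $\xi\in\operatorname{int}C'$. Then $x^0$ is an i-minimizer of order two of $\langle\xi,h\circ f\rangle$ on the feasible set for some normalized rescaling $h$ if and only if, for some $\rho\ge0$, it is one of*

$$\langle\xi,f(x)\rangle+\rho\,d(f(x)-f(x^0),N)^2.$$

**Proof.** Necessity follows from the estimate in Lemma 1(a). Sufficiency follows from (13) and (14) applied to $h_{\rho/\delta}$, since $\|f(x)\|=O(\|x-x^0\|)$. $\square$

The next theorem allows the multipliers to vary. Its proof combines the sufficiency argument of [5] with the usual augmented Lagrangian argument.

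**Theorem 2 (Sufficient Conditions)** *Let $x^0$ be feasible and let $D\supset C$ be a closed convex cone. Assume the following.*

*(i) There is $(\xi^0,\eta^0)\in\Delta(x^0)$ with $\xi^0\in D'\cap\operatorname{int}C'$.*

*(ii) If $u\ne0$, $f'(x^0)u\in N\cap(-D)$, $g'(x^0)u\in-K[g(x^0)]$ and $(y,z)\in\Phi''_u(x^0)$, then $\langle\xi,y\rangle+\langle\eta,z\rangle>0$ for some $(\xi,\eta)\in\Delta(x^0)$ with $\xi\in D'$.*

*Then, for all large $\rho$, the point $x^0$ is an i-minimizer of order two of $\min_D h_\rho(f(x))$, $g(x)\in-K$.*

**Proof.** Write $t=\|x-x^0\|$. We claim that for some $\varepsilon>0$ and all feasible $x$ with $t\le\varepsilon$,

$$d(f(x),N)\le\varepsilon t\quad\Longrightarrow\quad d(f(x),-D)\ge\varepsilon t^2. \tag{15}$$

Otherwise there are feasible points $x^k=x^0+t_ku^k$, with $t_k\to0^+$ and $u^k\to u\ne0$, such that $d(f(x^k),N)=o(t_k)$ and $d(f(x^k),-D)=o(t_k^2)$. Then $u$ is a direction as in (ii). We may assume that the quotients (3) converge to some $(y,z)\in\Phi''_u(x^0)$. Every $(\xi,\eta)\in\Delta(x^0)$ with $\xi\in D'$ satisfies

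$$\langle\xi,y\rangle+\langle\eta,z\rangle=\lim_k\frac2{t_k^2}\big(\langle\xi,f(x^k)\rangle+\langle\eta,g(x^k)\rangle\big)\le0,$$

which contradicts (ii).

Put $f_\rho=f+\rho B(f,f)$. Adding an element of $C\subset D$ does not decrease the distance to $-D$. Hence (15) gives $d(f_\rho(x),-D)\ge\varepsilon t^2$ whenever $d(f(x),N)\le\varepsilon t$.

For all feasible $x$ near $x^0$, assumption (i) gives

$$\langle\xi^0,f(x)\rangle\ge\langle\xi^0,f(x)\rangle+\langle\eta^0,g(x)\rangle\ge-Mt^2$$

with a constant $M$. So, if $d(f(x),N)>\varepsilon t$, then (14) yields

$$\|\xi^0\|\,d(f_\rho(x),-D)\ge\langle\xi^0,f_\rho(x)\rangle\ge(\rho\delta\varepsilon^2-M)t^2.$$

Take $\rho>M/(\delta\varepsilon^2)$ and apply (13). $\square$

Without constraints we can now decide when the gap between (1) and (2) can be closed, for every cone and every possible image of the Jacobian.

**Theorem 3 (The cone $\hat C$)** *Let $E\subset\mathbb R^m$ be a subspace not meeting $\operatorname{int}C$. The following are equivalent.*

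*(a) Every i-minimizer $x^0$ of order two of an unconstrained $C^{1,1}$ problem with $\operatorname{im}f'(x^0)=E$ becomes, after some rescaling, an i-minimizer of order two of (2).*

*(b) $E\cap C=E\cap N=\{0\}$.*

**Proof.** Assume (b). Then $D=C+E$ is closed, and $D'$ meets $\operatorname{int}C'$. Each element of $D'$ annihilates $f'(x^0)$, so assumption (i) of Theorem 2 holds.

The directions in (ii) satisfy $f'(x^0)u=0$. Let $y\in f''_u(x^0)$ be attained along $t_k$. If $y\in-D$, then $y+f'(x^0)w\in-C$ for some $w$, and

$$f\big(x^0+t_ku+\tfrac12t_k^2w\big)=\tfrac12t_k^2\big(y+f'(x^0)w\big)+o(t_k^2).$$

This is impossible at an i-minimizer of order two. So $\langle\xi,y\rangle>0$ for some $\xi\in D'$, and Theorem 2 gives (a).

If (b) fails, choose $v\in E\cap(C\cup N)$ with $v\notin-C$. This is possible because $C$ is pointed. With $e\in\operatorname{int}C$, consider the $C^{1,1}$ function

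$$f(x)=x+d(x,\mathbb R_+v)^2e,\qquad x\in E.$$

In a narrow conic neighbourhood of $v$, we have $d(f(x),-C)\ge\alpha\|x\|$ for small $x$ and some $\alpha>0$. Outside it, a nonzero $\xi\in C'$ annihilating $E$ gives $\langle\xi,f(x)\rangle\ge\alpha'\|x\|^2$ with $\alpha'>0$. Thus $0$ is an i-minimizer of order two.

On the other hand, $f(tv)=tv$ for $t>0$, and every $\xi\in\hat C'$ annihilates $v$. By Lemma 1, every normalized rescaling has $d(h(tv),-\hat C)=O(t^3)$. So (a) fails. $\square$

## 5 Classification of the ordering cones

Fix any hyperplane $H$ with $H\cap C=\{0\}$ and any $e\in\operatorname{int}C$. Our test problem has a concave paraboloid as its frontier near $0$:

$$\min\nolimits_C\ \big(x-\|x\|^2e\big),\qquad x\in H. \tag{16}$$

**Theorem 4 (Local convexification)** *For a closed convex pointed cone $C$ with nonempty interior, the following are equivalent.*

*(a) Every i-minimizer $x^0$ of order two of an unconstrained $C^{1,1}$ problem with $\operatorname{im}f'(x^0)\cap C=\{0\}$ becomes, after some rescaling, an i-minimizer of order two of (2).*

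*(b) Whenever a feasible point $x^0$ of a problem (1) has a multiplier $(\xi^0,\eta^0)\in\Delta(x^0)$ with $\xi^0\in\operatorname{int}C'$, and satisfies $\mathbb S$ with $\xi=\xi^0$ throughout, some rescaling makes it an i-minimizer of order two of a weighted sum. Here $\eta$ may depend on $u,y,z$.*

*(c) Some rescaling makes $0$ a local minimizer of a weighted sum in (16).*

*(d) $\dim N\le1$.*

*(e) $C$ is symmetric or fractional.*

**Proof.** The equivalence of (d) and (e) is Proposition 2.

Assume (d). Then $N\subset C\cup(-C)$ by Proposition 1, so (a) follows from Theorem 3. For (b), apply Theorem 2 with $D=\{y\mid\langle\xi^0,y\rangle\ge0\}$. A direction as in (ii) satisfies

$$0\ge\langle\xi^0,f'(x^0)u\rangle=-\langle\eta^0,g'(x^0)u\rangle\ge0.$$

Since $f'(x^0)u\in C\cup(-C)$, this forces $f'(x^0)u=0$. Hence (ii) follows from $\mathbb S$.

In problem (16), the point $0$ satisfies the hypotheses of both (a) and (b), and $\hat C$ is a half-space. So each of (a) and (b) implies (c).

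Finally, suppose $\dim N\ge2$ and take a unit vector $v\in N\cap H$. After a normalized rescaling, a weight $\xi$ for which $0$ is a local minimizer must annihilate $H$. By Lemma 1(a),

$$\langle\xi,h(tv-t^2e)\rangle=-t^2\langle\xi,e\rangle+O(t^4)<0$$

for small $t\neq0$. So (c) implies (d). $\square$

The rescalings can be written explicitly. For a symmetric cone one may take $h_\rho(a)=a(c-\rho a)^{-1}$. For a non-symmetric cone (4), the subspace $N$ is the $s$-axis, and the flow of (12) is

$$h_\rho(a,w,s)=\big(a(c-\rho a)^{-1},\ \phi(c-\rho a)^{-1}w,\ s+\rho\langle\phi(c-\rho a)^{-1}w,w\rangle\big).$$

**Example 2** Listing the pairs $(J,\phi)$ with $\dim J+\dim W=m-1$ gives the cones of Theorem 4 in low dimensions. For $m=3$ they are the simplicial and the Lorentz cones, so the exponential cone and the cone over a square are excluded. For $m=4$ all of them are symmetric.

For $m=5$ there is exactly one non-symmetric cone, up to isomorphism:

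$$C=\operatorname{cl}\{(a_1,a_2,w_1,w_2,s)\mid a_1,a_2>0,\ s>w_1^2/a_1+w_2^2/a_2\}.$$

This is Vinberg's homogeneous cone that is not isomorphic to its polar [14]. Hence the properties in Theorem 4 hold for $C$ and fail for $C'$.

## 6 Convexification of a whole frontier

The domain of $h_\rho$ shrinks as $\rho$ grows, whereas Li's transformation is defined along the entire frontier. We show that this difference is unavoidable.

Let $m\ge2$ and let $X$ be a closed ball in $\mathbb R^{m-1}$. Call a smooth $f$ *regular on $X$* if, for all $x\in X$,

$$f'(x)u\notin C\quad(u\ne0),\qquad f(x')-f(x)\notin C\quad(x'\in X,\ x'\ne x).$$

Then $f(X)$ is a compact smooth efficient frontier with normals in $\operatorname{int}C'$.

**Theorem 5 (Global convexification)** *(a) If $C$ is simplicial and $f$ is regular on $X$, then a single rescaling defined near $f(X)$ makes every $x\in X$ an i-minimizer of order two of some weighted sum.*

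*(b) If $C$ is not simplicial, there is an analytic $f$, regular on $X$, such that no rescaling defined on a neighbourhood of $f(X)$ makes the centre of $X$ a local minimizer of a weighted sum.*

Part (a) is a version of Li's theorem and is included for comparison. For (b) we return to the algebra of Proposition 1.

Let $R$ be the span of those idempotents $q\in J$ for which $\mathbb Rq$ is an ideal of the algebra $\mathbb R^m$. Since the multiplication operators are self-adjoint, $R^\perp$ is also an ideal, and $R\cdot R^\perp=0$. The following lemma is the analogue of the vanishing of the Schwarzian derivative of a Möbius map.

**Lemma 2** *For a rescaling $h$, write $h'^{-1}h''=B_b$, and let $a$ be the component of $b$ in $J\cap R^\perp$. Then $a$ has a $C^1$ representative, and*

$$\partial_ua=a(au)-\tfrac12a^2u. \tag{17}$$

**Proof.** First let $M:\mathbb R^m\to J$ be linear with $B_{Mu}(v,\cdot)=B_{Mv}(u,\cdot)$ for all $u,v$. We show that $\operatorname{im}M\subset R$.

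Evaluation at $e$ gives $(Mu)v=(Mv)u$. Hence $M=L_z$ with $z=Me$, and $L_{zu}=L_uL_z$. By self-adjointness $L_z$ commutes with every $L_u$, so $P=\operatorname{im}M$ is an ideal. By (6), the hypothesis now reads

$$z\big((uw)v-u(vw)\big)=0.$$

As $L_z$ is injective on $P$, the ideal $P\subset J$ is associative, and so it is spanned by orthogonal idempotents. Since $P\cdot P^\perp=0$, these idempotents lie in $R$.

Now put $\Gamma_u=h'^{-1}\partial_uh'=B_b(u,\cdot)$. In the sense of distributions,

$$\partial_u\Gamma_v-\partial_v\Gamma_u=[\Gamma_v,\Gamma_u],$$

as one sees by mollifying the locally Lipschitz map $h'$. By (7),

$$B_{\Gamma_u^*b}(v,\cdot)-B_{\Gamma_v^*b}(u,\cdot)=2[\Gamma_v,\Gamma_u].$$

Thus $Mu=\partial_ub-\frac12\Gamma_u^*b$, paired with any test function, has the symmetry considered above. It therefore takes values in $R$.

By (5) and (6), $\Gamma_u^*b=2b(bu)-b^2u$. Projecting on $R^\perp$ gives (17) in the sense of distributions. Since $a$ is locally bounded, it is locally Lipschitz, and then $C^1$. $\square$

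**Proof of Theorem 5.** (a) Let $C=\mathbb R^m_+$ and $h(y)=(\exp\rho y_i)_i$. For $x\in X$, let $\xi\in\operatorname{int}C'$ be the unit normal to the frontier at $f(x)$. The weighted sum $\langle\xi,h'(f(x))^{-1}h\circ f\rangle$ is stationary at $x$, with Hessian

$$\langle\xi,f''(x)(u,u)\rangle+\rho\sum_i\xi_i\,(f_i'(x)u)^2.$$

By compactness this is positive definite for all $x\in X$ when $\rho$ is large.

(b) We first check that $\dim R^\perp\ge2$. Suppose not. Since $W\oplus N\subset R^\perp$, and $W\ne\{0\}$ implies $N\ne\{0\}$, we get $W=\{0\}$ and $\dim N\le1$. Also $J$ is a sum of one-dimensional ideals. The proof of Proposition 2 then shows that $C$ is simplicial, a contradiction.

Let $|\cdot|$ be the norm of $(\cdot|\cdot)$ and let $H=e^\perp$, so that $H\cap C=\{0\}$. Choose $v\in H\cap R^\perp$ with $|v|=1$.

Since $m>1$, no primitive idempotent $q$ of $J$ is a multiple of $e$. By compactness there is $\kappa>0$ such that the projection $q_H$ of each such $q$ on $H$ satisfies $|q_H|\ge2\kappa(q|q)$. On $X=\{x\in H\mid|x|\le1\}$ put

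$$f(x)=x+\frac\kappa k\cos\big(k(v|x)\big)\,e.$$

The coefficient of $e$ is $\kappa$-Lipschitz. After decreasing $\kappa$, the function $f$ is therefore regular on $X$ for every $k>0$.

Let $h$ be a rescaling defined near $f(X)$, and let $\lambda(x)$ be the largest absolute value of an eigenvalue of $a(f(x))$. (If $J=\{0\}$, put $\lambda=0$.) We claim that

$$\lambda(0)\le2/\kappa. \tag{18}$$

Let $\bar x$ maximize $(1-|x|)\lambda(x)$ on $X$. We may assume that the maximum is positive, so $|\bar x|<1$. Choose a primitive idempotent $q$ in the spectral decomposition of $a(f(\bar x))$ whose eigenvalue is $\sigma\lambda(\bar x)$, with $\sigma=\pm1$. By self-duality of $\Omega$,

$$\ell(x):=\sigma\,\frac{(a(f(x))|q)}{(q|q)}\le\lambda(x),$$

with equality at $\bar x$. For $u=\sigma q_H/|q_H|$, formula (17) and the equality $(e|q)=(q|q)$ give

$$\ell'(\bar x)u=\frac\sigma2\,\lambda(\bar x)^2\,\frac{(f'(\bar x)u|q)}{(q|q)}\ge\frac\kappa2\,\lambda(\bar x)^2.$$

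The point $\bar x$ also maximizes $(1-|x|)\ell(x)$, and $1-|x|$ is $1$-Lipschitz. Hence $(1-|\bar x|)\frac\kappa2\lambda(\bar x)^2\le\lambda(\bar x)$, which proves (18).

Put $y^0=f(0)$ and $a^0=a(y^0)$. Composing $h$ with a linear automorphism of $C$ does not change $a$, so we may assume $h'(y^0)=I$. A weight for which $0$ is a local minimizer must then be a positive multiple of $(e|\cdot)$.

As $v\in R^\perp$, formula (6) gives $\partial_vh'=h'B_a(v,\cdot)$ almost everywhere. The right side is continuous, so this holds everywhere. Consequently

$$\big(e\,\big|\,h(f(tv))-h(y^0)\big)=\tfrac12t^2\big((a^0v|v)-\kappa k\,(e|e)\big)+o(t^2).$$

By (18), the number $(a^0v|v)$ is bounded independently of $h$ and $k$. Fix $k$ so large that the coefficient of $t^2$ is negative for every $h$. Then $0$ is not a local minimizer of any weighted sum. $\square$
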